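# How Far Can a Regularized Bundle Method Travel? The Exponential Complexity of NRBM

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

The Non-convex Regularized Bundle Method (NRBM) of Do and Artières brings its approximation gap below $\epsilon$ in $O(1/\lambda\epsilon)$ iterations. We ask how many iterations it needs to bring the *gradient* below $\epsilon$. For smooth risks in any dimension $D\ge3$, the worst-case answer is $\exp(\Theta(1/\epsilon^2))$, so $t$ iterations of NRBM are worth about $\log t$ gradient steps. The lower bound holds for every bundle size, on runs made only of descent steps. The upper bound comes with a convergence theorem for smooth and semiconcave risks that does not need the unproved hypothesis on conflicts used in the original analysis. A simple restart rule reduces the complexity to $O(1/\epsilon^2)$.

## 2. Introduction

We consider the regularized problem

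$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\frac\lambda2\|w\|^2+R(w),\tag{1}$$

where the risk $R$ is $G$-Lipschitz and may be non-convex. For convex risks, the gap of a regularized bundle method bounds the optimization error and decreases like $1/t$ (Teo et al., 2007). NRBM (Do and Artières, 2012a) preserves this rate without convexity. The companion report (Do and Artières, 2012b) also argues that cluster points are stationary, provided that a certain kind of conflict, called NullStep2, occurs only finitely often. To our knowledge, that hypothesis has not been removed and no rate toward stationarity is known.

We determine this rate. Fix $L>\lambda$. Let $N_D(\epsilon)$ be the worst-case number of iterations until the best solution of NRBM satisfies $\|\nabla f\|\le\epsilon$. The worst case is over $G$-Lipschitz risks on $\mathbb R^D$ with $L$-Lipschitz gradient, and over initial points of norm at most $G/\lambda$. Theorems 4.4 and 4.5 give, as $\epsilon\to0$:

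| Dimension | $\log N_D(\epsilon)$ |
|---|---|
| $D=1$ | $\Theta(G/\epsilon)$ |
| $D=2$ | $(G/\epsilon)^{2-o(1)}$, but $o(G^2/\epsilon^2)$ |
| $D\ge3$ | $\Theta(G^2/\epsilon^2)$ |

The constants depend only on $L/\lambda$. These results concern NRBM without line search.

The cause is the feature that produces the fast gap rate. Classical non-convex bundle methods measure the locality of a plane by adding up step lengths (Kiwiel, 1985). NRBM adds up their *squares*. This makes the gap monotone, but every move is then paid for out of the gap. We show that the total distance travelled in $t$ iterations can be limited to order $\log t$.

Proximal bundle methods behave differently. They converge on broad non-smooth classes (Dao et al., 2014) and have polynomial complexity on weakly convex problems (Liang et al., 2023). Our hard risks are long valleys, a standard device for lower bounds (Bubeck and Mikulincer, 2020), completed by an extension theorem as in Du et al. (2017). Their fractal shape goes back to Whitney (1935), and our counting of near-critical values follows an idea of Yomdin (1983).

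Section 3 restates the algorithm and Section 4 contains the analysis.

## 3. Non-Convex Regularized Bundle Method (NRBM)

### 3.1 Notations

**Normalization.** Replacing $R(w)$ by $(\lambda/G^2)R(Gw/\lambda)$ turns (1) into a problem with $\lambda=G=1$. It divides gradients by $G$ and $L$ by $\lambda$, and NRBM commutes with this change. We take $\lambda=1$ from now on.

**Cutting planes.** We include the regularizer in every cutting plane. A *plane* is therefore a function $\frac12\|w-z\|^2+\text{const}$, and we call $z$ its *center*. The raw plane built at $w_j$ from a Clarke subgradient $g_j\in\partial f(w_j)$ is

$$P_j(w)=f(w_j)+\langle g_j,w-w_j\rangle+\tfrac12\|w-w_j\|^2 .$$

**Current and best solutions.** Iteration $t$ evaluates $f$ at $w_t$. The best of $w_1,\dots,w_t$ is $w_t^*$, and $F_t=f(w_t^*)$.

**Locality measure.** At iteration $t$, the plane created at iteration $j$ has locality measure

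$$s_j^t=\tfrac12\|w_j-w_j^*\|^2+\tfrac12\sum_{k=j+1}^t\|w_k^*-w_{k-1}^*\|^2.\tag{2}$$

Every plane $Q$ of the bundle, with locality measure $s$, is required to satisfy

$$Q(w_t^*)\le F_t-s.\tag{3}$$

**Approximated problem.** The maximum of the planes in the bundle has minimizer $w_{t+1}$ and minimum $v_t$. The *gap* is $\Delta_t=F_t-v_t$.

**Aggregation.** The optimal dual weights combine the active planes into the aggregation plane

$$\tilde Q_t(w)=v_t+\tfrac12\|w-w_{t+1}\|^2 .$$

Its locality measure $\tilde s_t$ is the same combination of their locality measures.

### 3.2 Algorithm

At $t=1$ the bundle consists of $P_1$, so $\Delta_1=\frac12\|g_1\|^2$. Iteration $t\ge2$ creates a new plane $Q_t$ as follows.

- **Descent step**, when $f(w_t)<F_{t-1}$. Set $w_t^*=w_t$. Add $\frac12\|w_t^*-w_{t-1}^*\|^2$ to the locality measure of every stored plane, including $\tilde Q_{t-1}$. Lower each of these planes by the least amount that restores (3). Set $Q_t=P_t$.
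- **Null step**, otherwise. Set $w_t^*=w_{t-1}^*$. If $P_t$ satisfies (3), set $Q_t=P_t$. If not, there is a conflict, and one tries $Q_t=P_t-(f(w_t)-F_t)$. If this also violates (3), the iteration is a **NullStep2** and
$$Q_t(w)=F_t-s_t^t+\tfrac12\|w-w_t^*\|^2.\tag{4}$$

The approximated problem is then solved. Its bundle contains $Q_t$, the updated $\tilde Q_{t-1}$, and any selection of older planes. We call this selection the *memory rule*.

This restates Algorithms 1–3 of the report. The conflict test printed in its Algorithm 2 has the inequality reversed, and we follow its Eq. (6). We disable the stopping test on the gap.

We call an iteration *artificial* if it is a NullStep2, and *genuine* otherwise. The center of $Q_j$ is $z_j=w_j^*$ in the first case and $z_j=w_j-g_j$ in the second. The set of genuine iterations up to $t$ is denoted $J_t$.

## 4. Complexity analysis for NRBM

Section 4.2 relates stationarity to the product $t\Delta_t$. A rate $\Delta_t=O(1/t)$ is therefore just too weak to give convergence. Section 4.3 shows that the gaps are in fact summable, and Section 4.4 deduces convergence and the upper bounds. Section 4.5 proves the lower bounds, and Section 4.6 treats two variants.

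### 4.1 Assumptions

We keep the names H1 and H2 from the report. Its hypothesis H2, that NullStep2 occurs finitely often, is never assumed here. Sections 4.3 and 4.4 assume:

- **H1:** $R$ is $1$-Lipschitz, and $\|w_1\|\le1$.
- **H3:** $R(w')\le R(w)+\langle a,w'-w\rangle+\frac L2\|w'-w\|^2$ for all $w,w'$ and all $a\in\partial R(w)$.
- **H4:** the plane built at the best solution is kept in the bundle.

H3 is semiconcavity. It holds if $R$ is *$L$-smooth*, meaning that $\nabla R$ is $L$-Lipschitz. It also holds for averages of finite minima of $L$-smooth functions. H4 holds for the full bundle studied in the report, and it can be met with three planes. Proposition 4.1 shows that it cannot be dropped from the upper bounds.

We write $\kappa=\max(2,L)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $L$ and, in Section 4.5, on an exponent $p$.

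### 4.2 Preliminary results

The two lemmas below need none of the assumptions. Statements (5) and (7) come from Lemmas 4.1 and 4.5 of the report, and (6) is close to its Lemma 4.2.

**Lemma 4.1** *The gap satisfies*

$$\tilde s_t+\tfrac12\|w_{t+1}-w_t^*\|^2\le\Delta_t,\tag{5}$$

$$\tfrac12\|w_{t+1}-w_t\|^2\le\Delta_{t-1}-\Delta_t\qquad(t\ge2).\tag{6}$$

*Moreover, there are weights $\beta_j^t\ge0$, $j\le t$, with sum $1$, such that*

$$w_{t+1}=\sum_j\beta_j^tz_j,\qquad \tilde s_t=\sum_j\beta_j^ts_j^t.\tag{7}$$

**Proof** Condition (3) is preserved by convex combinations. For $\tilde Q_t$ it reads (5).

At iteration $t$, the plane $\tilde Q_{t-1}$ becomes $m+\frac12\|w-w_t\|^2$. After a null step $m=v_{t-1}$. After a descent step,
$$m=\min\{v_{t-1},\ F_t-\tilde s_{t-1}-\tfrac12\|w_t-w_{t-1}^*\|^2\}.$$
In both cases $F_t-m\le\Delta_{t-1}$, by (5). Since $v_t\ge m+\frac12\|w_{t+1}-w_t\|^2$, we obtain (6).

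Finally, (7) follows by induction. Lowering a plane does not move its center, all locality measures receive the same increment, and aggregation takes convex combinations. ■

The next lemma controls the total weight $\theta_t=\sum_{j\in J_t}\beta_j^t$ of the genuine planes. Its first inequality is what replaces H2.

**Lemma 4.2** *For every $t$,*

$$\theta_t\Delta_t\ge\tfrac12\|w_{t+1}-w_t^*\|^2,\tag{8}$$

$$\sum_{j\in J_t}\beta_j^t\|w_j-w_t^*\|^2\le2t\Delta_t,\qquad \Big\|\sum_{j\in J_t}\beta_j^tg_j\Big\|^2\le4t\Delta_t.\tag{9}$$

**Proof** If $j\le t$ is artificial, (4) gives $v_j\ge F_j-s_j^j$. The gap is non-increasing by (6), so
$$s_j^t\ge s_j^j\ge\Delta_j\ge\Delta_t.$$
Thus $\tilde s_t\ge(1-\theta_t)\Delta_t$, and (5) gives (8).

Let $y_j=w_j$ for genuine $j$, and $y_j=w_j^*$ for artificial $j$. Up to signs, $y_j-w_t^*$ is a sum of at most $t$ of the vectors appearing in (2). By Cauchy–Schwarz,

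$$\|y_j-w_t^*\|^2\le2t\,s_j^t.\tag{10}$$

Averaging and using (5) gives the first part of (9). Next, (7) gives
$$\sum_{j\in J_t}\beta_j^tg_j=\sum_{j\le t}\beta_j^t(y_j-w_t^*)-(w_{t+1}-w_t^*).$$
The squared norm of this vector is at most $4t\tilde s_t+2\|w_{t+1}-w_t^*\|^2\le4t\Delta_t$. ■

The factor $t$ in (10) is needed, as a straight path of equal steps shows. It is absent from Eq. (45) of the report, so we cannot reuse the stationarity argument given there.

### 4.3 Convergence Rate of the Gap

Under H1, every genuine center lies in $-\partial R(w_j)$ and hence in the unit ball. By (7) and induction, all iterates lie in this ball. Consequently $\|g_t\|\le2$ and $\Delta_1\le2$. Also $F_1-\min f\le2$, since $F_1\le R(0)+\frac32$ and $f\ge R(0)-\frac12$.

**Theorem 4.1** *For $1\le m<n$,*

$$\sum_{t=m}^{n-1}\Delta_t\le F_m-F_n+4\kappa\Delta_m.\tag{11}$$

*In particular $\sum_{t\ge1}\Delta_t\le9\kappa$, $\Delta_t\le9\kappa/t$ and $t\Delta_t\to0$.*

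**Proof** H3 gives $f(w)\le P_j(w)+\frac\kappa2\|w-w_j\|^2$. By H4, the raw plane built at $w_t^*$ is in the bundle, and it has not been lowered. Hence

$$f(w_{t+1})\le F_t-\Delta_t+\tfrac\kappa2\|w_{t+1}-w_t^*\|^2\le F_t-\Delta_t+\kappa\Delta_t.\tag{12}$$

Let $E_t=f(w_{t+1})+3\kappa\Delta_t$. We claim that $\Delta_t\le E_{t-1}-E_t$ for $t\ge2$.

If $t$ is genuine, then $P_t\le Q_t+f(w_t)-F_t$. Using $Q_t(w_{t+1})\le v_t$ and (6), we get
$$f(w_{t+1})\le f(w_t)-\Delta_t+\kappa(\Delta_{t-1}-\Delta_t),$$
which implies the claim.

If $t$ is artificial, then $v_t$ is at least the minimum of $\frac12(\tilde Q_{t-1}+Q_t)$. This minimum equals $\frac12(v_{t-1}+F_t)-\frac14s_t^t$. By (5), $s_t^t\le\Delta_{t-1}$, so $\Delta_t\le\frac34\Delta_{t-1}$. Therefore $\kappa\Delta_t\le3\kappa(\Delta_{t-1}-\Delta_t)$. The claim follows from (12) and $F_t\le f(w_t)$.

Sum the claim over $m<t<n$. We have $E_{n-1}\ge F_n$, and $E_m\le F_m-\Delta_m+4\kappa\Delta_m$ by (12). This proves (11). Taking $m=1$ bounds the whole series by $2+8\kappa\le9\kappa$. The last two assertions hold because the gap is non-increasing. ■

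### 4.4 Stationary Solution

Inequalities (9) are useful only when $\theta_t$ is not small. When it is small, we go back to the iteration just before a suitable NullStep2.

**Theorem 4.2** *For every $t$ there is a probability vector $\pi$ on $J_t$ such that*

$$\Big\|\sum_j\pi_jg_j\Big\|\le2\kappa^2\sqrt{t\Delta_t},\qquad \Big(\sum_j\pi_j\|w_j-w_t^*\|^2\Big)^{1/2}\le3\kappa\sqrt{t\Delta_t}.$$

*If $R$ is $L$-smooth, then*

$$\|\nabla f(w_t^*)\|^2\le49\kappa^4\,t\Delta_t.\tag{13}$$

**Proof** If $\theta_t\ge\frac12$, take $\pi_j=\beta_j^t/\theta_t$ and apply (9).

Otherwise the artificial planes carry more than half of the weight in $\tilde s_t\le\Delta_t$. So some artificial $k\le t$ has $s_k^t\le2\Delta_t$. We have $s_k^k>0$, because there is no conflict when $w_k=w_k^*$. Iteration $k$ is a null step, so $f(w_k)\ge F_{k-1}$ and $w_k^*=w_{k-1}^*$. The first inequality of (12), at iteration $k-1$, gives
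$$\Delta_{k-1}\le\kappa s_k^k\le2\kappa\Delta_t.$$
On the other hand, (8) gives $\theta_{k-1}\Delta_{k-1}\ge s_k^k$. Hence $\theta_{k-1}\ge1/\kappa$.

Take $\pi_j=\beta_j^{k-1}/\theta_{k-1}$ on $J_{k-1}$. By (9),
$$\Big\|\sum_j\pi_jg_j\Big\|^2\le8\kappa^3t\Delta_t,\qquad\sum_j\pi_j\|w_j-w_k^*\|^2\le4\kappa^2t\Delta_t.$$
By (10), $\|w_k^*-w_t^*\|^2\le4t\Delta_t$. The triangle inequality and $\kappa\ge2$ give both bounds.

In the smooth case $\nabla f$ is $(1+\kappa)$-Lipschitz, and $2\kappa^2+3\kappa(1+\kappa)\le7\kappa^2$ gives (13). ■

**Theorem 4.3** *Every cluster point of $(w_t^*)$ is stationary, however many NullStep2 iterations occur. If $R$ is $L$-smooth, then $\nabla f(w_t^*)\to0$ and*

$$\sum_{t\ge1}\frac{\|\nabla f(w_t^*)\|^2}{t}\le441\kappa^5.\tag{14}$$

**Proof** Let $w_t^*\to w^*$ along a subsequence, and fix $\delta>0$. Apply Theorem 4.2 along this subsequence. Since $t\Delta_t\to0$, the vector $\sum_j\pi_jg_j$ tends to $0$. By Markov's inequality, so does the weight of the indices with $\|w_j-w^*\|>\delta$.

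The $g_j$ are bounded, so $0$ lies in the closed convex hull of $\bigcup_{\|w-w^*\|\le\delta}\partial f(w)$. The Clarke subdifferential is upper semicontinuous with compact convex values. Letting $\delta\to0$ gives $0\in\partial f(w^*)$.

The statements for smooth risks follow from (13) and Theorem 4.1. ■

For $D=2$ we use a theorem of Bates (1993): the critical values of a function $\mathbb R^2\to\mathbb R$ with Lipschitz gradient have Lebesgue measure zero.

**Theorem 4.4** *For every memory rule satisfying H4 and every $D$, $\log N_D(\epsilon)\le441\kappa^5/\epsilon^2$. Moreover, $\log N_1(\epsilon)=O(1/\epsilon)$ and $\log N_2(\epsilon)=o(1/\epsilon^2)$.*

**Proof** Suppose that $\|\nabla f(w_t^*)\|>\epsilon$ for all $t<N$. Then (14) gives $\epsilon^2\log N\le441\kappa^5$.

For the other two bounds, combine (11) and (13):
$$F_m-F_{2m}\ge m\Delta_{2m}-4\kappa\Delta_m\ge\frac{\|\nabla f(w_{2m}^*)\|^2}{98\kappa^4}-\frac{36\kappa^2}{m}.$$
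Put $b=1/(196\kappa^4)$. Apart from the first $O(\log(1/\epsilon))$ values of $k$, every $k$ with $2^k<N$ thus satisfies
$$F_{2^{k-1}}-F_{2^k}\ge b\,\|\nabla f(w_{2^k}^*)\|^2.$$
Group these $k$ according to the number $\eta=2^i\epsilon\le2$, $i\ge0$, for which $\eta<\|\nabla f(w_{2^k}^*)\|\le2\eta$. Within a group, the values $F_{2^k}$ are $b\eta^2$-separated points of
$$Z_\eta=\{f(w):\ \|w\|\le1,\ \|\nabla f(w)\|\le2\eta\}.$$
Let $S(\eta)$ be the largest size of such a separated set, over all admissible risks. Then
$$\log_2N\le O(\log(1/\epsilon))+\sum_iS(2^i\epsilon).$$

If $D=1$, cover $[-1,1]$ by $O(1/\eta)$ intervals of length $\eta$. On an interval containing a point where $|f'|\le2\eta$, the function $f$ varies by $O(\eta^2)$. Hence $S(\eta)=O(1/\eta)$, and the sum is $O(1/\epsilon)$.

If $D=2$, then $\eta^2S(\eta)$ is bounded, since $f$ varies by at most $4$ on the unit ball. We claim that it tends to $0$ with $\eta$. Otherwise, take risks $R_n$ with $R_n(0)=0$, numbers $\eta_n\to0$, and separated sets of size at least $\delta/\eta_n^2$ for some $\delta>0$. By Arzelà–Ascoli, a subsequence of the risks converges locally in $C^1$ to an $L$-smooth risk.

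Let $Z$ be the set of critical values of the limiting objective on the unit ball, and let $\mathcal O$ be an open set containing $Z$. Consider the disjoint open intervals of length $b\eta_n^2$ centered at the separated points. By compactness they lie in $\mathcal O$ for large $n$. So every such $\mathcal O$ has measure at least $b\delta$, contradicting Bates's theorem. This proves the claim, and dominated convergence gives $\epsilon^2\sum_iS(2^i\epsilon)\to0$. ■

### 4.5 Lower Bounds

In this section the memory rule is arbitrary. We first bound the distance that NRBM can travel.

**Lemma 4.3** *Let $R$ be concave and differentiable, and suppose that $0<\|\nabla f(w_j)\|\le\gamma$ for all $j\le t$. Then iterations $2,\dots,t+1$ are descent steps, $\Delta_t\le4\gamma^2/t$, $\|w_{t+1}-w_t\|\le\gamma$, and*

$$\sum_{j\le t}\|w_{j+1}-w_j\|\le\gamma(4+3\log_2t),\tag{15}$$

$$\sum_{j\le t}\beta_j^t\|z_j-w_{t+1}\|^2\le15\gamma^2.\tag{16}$$

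**Proof** Suppose that there has been no null step up to iteration $j\le t$. Then $\Delta_j>0$, since otherwise (9) would give $\nabla f(w_j)=0$. By concavity,
$$f(w_{j+1})\le P_j(w_{j+1})\le v_j<F_j.$$
By induction all steps are descent steps. Then (5) gives $\|w_{j+1}-w_j\|^2\le2\Delta_1\le\gamma^2$.

The inequality $P_j(w_{j+1})\le v_j$ also gives $\Delta_j\le\gamma\|w_{j+1}-w_j\|$. With (6), this yields
$$\Delta_{j-1}\ge\Delta_j+\Delta_j^2/(2\gamma^2).$$
If $\Delta_j>4\gamma^2/j$ with $j\ge2$, then $\Delta_{j-1}>4\gamma^2(j+2)/j^2\ge4\gamma^2/(j-1)$. Since $\Delta_1\le\gamma^2/2$, induction gives $\Delta_j\le4\gamma^2/j$.

By (6) and Cauchy–Schwarz, the steps with $m<j\le\min(2m,t)$ have total length at most $\sqrt{2m\Delta_m}\le3\gamma$. Summing over $m=1,2,4,\dots$ and adding the first step gives (15).

Finally, $w_{t+1}$ is the weighted mean of the $z_j$. So the left side of (16) can only increase when $w_{t+1}$ is replaced by $w_t$. By (9) it is then at most $(\gamma+\sqrt{2t\Delta_t})^2\le15\gamma^2$. ■

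**Example.** Let $D=1$ and $0<\gamma\le\frac18$. On $[-1,1]$, let $f'(w)$ be the projection of $w$ onto $[-\gamma,\gamma]$. Extend $R'=f'-w$ by constants outside this interval. Then $R$ is concave, $1$-Lipschitz and $1$-smooth, and $f$ is *convex*, with minimizer $0$.

Start from $w_1=1$. All iterates lie in $[-1,1]$. By (15) and induction, $w_{t+1}\ge\frac12$ as long as $\gamma(4+3\log_2t)\le\frac12$. With $\gamma=1/(8+6\log_2T)$ we obtain
$$f(w_T^*)-\min f\ge\frac1{24+18\log_2T},\qquad\text{although}\qquad\Delta_T\le\frac1T.$$
With $\gamma=2\epsilon$ we obtain $\log N_1(\epsilon)\ge c/\epsilon$.

To reach the exponent $2$, we fold a valley of slope about $\epsilon$ and length about $1/\epsilon$ into the unit ball. We use two classical results.

- **Snowflake curves** (Assouad, 1983, Section 4). If $1/D<p<1$, there are $A\ge1$ and $\Phi:[0,1]\to\mathbb R^D$ such that $A^{-1}|u-u'|^p\le\|\Phi(u)-\Phi(u')\|\le A|u-u'|^p$ for all $u,u'$.
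- **Extension** (Whitney, 1934; Glaeser, 1958). Let a function $\psi$ and a vector field $\xi$ be given on a closed subset of $\mathbb R^D$. Suppose that on this set $|\psi(w')-\psi(w)-\langle\xi(w),w'-w\rangle|\le A\|w'-w\|^2$ and $\|\xi(w')-\xi(w)\|\le A\|w'-w\|$. Then $\psi$ extends to $\mathbb R^D$ with a $C_DA$-Lipschitz gradient that extends $\xi$.

**Theorem 4.5** *Let $L>1$. For every memory rule and all small $\epsilon$:*

- *$\log N_1(\epsilon)\ge c/\epsilon$;*
- *$\log N_2(\epsilon)\ge c/\epsilon^{1/p}$ for each fixed $p\in(\frac12,1)$;*
- *$\log N_D(\epsilon)\ge c/\epsilon^2$ for all $D\ge3$.*

*These bounds are attained by concave risks, during runs with no null step.*

**Proof** The example settles $D=1$. Dimensions above $3$ follow from $D=3$ by adding coordinates on which $R$ does not depend. So let $D=2$ with $p\in(\frac12,1)$, or $D=3$ with $p=\frac12$. Let $n$ be a large integer. All constants below are independent of $n$.

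*Step 1: a long curve.* Replace $\Phi$ by $u\mapsto n^p\Phi(u/n)$, which satisfies the same inequalities on $[0,n]$. Round $\Phi(0),\dots,\Phi(n)$ to points of $\mathbb Z^D$, and join consecutive points by shortest lattice paths. These paths have bounded length. Label the vertices of the $k$-th path by $k$, then erase loops in chronological order.

We obtain a self-avoiding lattice walk $q_0,\dots,q_m$ with non-decreasing labels $k_i$. Each label is used at most $C$ times, and $\|q_i-\Phi(k_i)\|\le C$. The lower bound on $\Phi$ gives $k_0\le C$, $k_m\ge n-C$ and $k_{i+1}-k_i\le C$. Hence $cn\le m\le Cn$. Since $p\ge\frac12$, it also gives

$$|i-j|\le C(1+|k_i-k_j|)\le C(1+\|q_i-q_j\|^2).\tag{17}$$

Round each corner of the walk, within distance $\frac14$ of its vertex, using a copy of one fixed $C^\infty$ bend. This gives an embedded curve $\Gamma:[-\ell,\ell]\to\mathbb R^D$, parametrized by arc length, with $cn\le\ell\le Cn$ and diameter at most $Cn^p$. Translate it so that $\Gamma(0)=0$.

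*Step 2: coordinates near the curve.* Up to translation, these curves have finitely many local configurations. The tubular neighborhood theorem therefore gives a constant $r\in(0,1)$ with the following properties. Each $w$ within distance $4r$ of $\Gamma([1-\ell,\ell-1])$ has a unique nearest point $\Gamma(\sigma(w))$ on $\Gamma$. On this set, $\sigma$ and $h=\frac12\operatorname{dist}(\cdot,\Gamma)^2$ are smooth, their second derivatives are bounded by $C$, and

$$\|\nabla h\|^2=2h,\qquad\langle\nabla h,\nabla\sigma\rangle=0,\qquad\tfrac12\le\|\nabla\sigma\|\le2.\tag{18}$$

Let $U$ be the closed $2r$-neighborhood of $\Gamma([1-\ell,\ell-1])$. Choose $B=Cn^p$ so that $U$ lies in the ball of radius $B/2$. Prescribe $h$, $\sigma$ and their gradients on $U$, and prescribe zero values and gradients on $\{\|w\|\ge B\}$. The extension conditions hold with a uniform constant:

- For points of $U$ at distance at most $r$, they follow from Taylor's formula.
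- For points of $U$ farther apart, $h$ and both gradients are bounded, and (17) gives $|\sigma(w)-\sigma(w')|\le C\|w-w'\|^2$.
- For $w\in U$ and $\|w'\|\ge B$, we have $\|w-w'\|\ge B/2$ and $|\sigma(w)|\le Cn\le CB^2$.

So $h$ and $\sigma$ extend to $\mathbb R^D$ with $M$-Lipschitz gradients, where $M\ge1$ is a constant.

*Step 3: the risk.* Set $\mu=\min(1,L-1)/(72M)$ and
$$\varphi=\mu(h-r\sigma),\qquad R(w)=\varphi(w)-\tfrac12\|w\|^2+\tfrac12(\|w\|-B)_+^2.$$
The gradient of $\varphi$ is $\min(1,L-1)$-Lipschitz and vanishes outside the ball of radius $B$. Also, $\nabla R$ equals $\nabla\varphi$ minus the projection onto this ball. Hence $R$ is $L$-smooth. Its Hessian is negative semidefinite almost everywhere, so $R$ is concave. It is $B$-Lipschitz, since $\|\nabla\varphi(w)\|\le B-\|w\|$ inside the ball.

Inside the ball $f=\varphi$. Define the valley
$$V=\{w\in U:\ h(w)\le r^2/2,\ |\sigma(w)|\le\ell-1\},$$
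and put $\gamma=3\mu r\le r$. By (18), $\mu r/2\le\|\nabla f\|\le\gamma$ on $V$.

*Step 4: NRBM takes no shortcut.* Start from $w_1=0$. Suppose that $w_1,\dots,w_t\in V$ and that

$$2\gamma(4+3\log_2t)\le\ell-1.\tag{19}$$

We show that $w_{t+1}\in V$. Lemma 4.3 applies, so $z_j=w_j-\nabla f(w_j)$ for all $j\le t$. By (18), $\langle\nabla h,\nabla f\rangle=2\mu h$ on $V$. Therefore
$$h(z_j)\le(1-2\mu)h(w_j)+\tfrac M2\gamma^2\le\tfrac{r^2}2-\mu r^2+\tfrac M2\gamma^2.$$
Next, average the inequalities
$$h(z_j)\ge h(w_{t+1})+\langle\nabla h(w_{t+1}),z_j-w_{t+1}\rangle-\tfrac M2\|z_j-w_{t+1}\|^2$$
with the weights $\beta_j^t$. The linear terms cancel by (7). By (16),
$$h(w_{t+1})\le\tfrac{r^2}2-\mu r^2+8M\gamma^2=\tfrac{r^2}2-\mu r^2(1-72M\mu)\le\tfrac{r^2}2.$$

Each step starts in $V$ and has length at most $r$. So the polygonal path $w_1,\dots,w_{t+1}$ lies in $U$, where $\|\nabla\sigma\|\le2$. Then (15) and (19) give $|\sigma(w_{t+1})|\le\ell-1$. Thus $w_{t+1}\in V$.

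*Step 5: rescaling.* Since $\ell\ge cn$, the first $e^{cn}$ iterates lie in $V$. Normalize the problem as in Section 3.1, with $G=B$. The gradients at these iterates then have norm at least $\mu r/(2B)\ge cn^{-p}$. Taking the largest $n$ with $cn^{-p}>\epsilon$ gives $\log N_D(\epsilon)\ge c\,\epsilon^{-1/p}$. ■

On these risks the delay is caused by the memory. Keeping only the newest plane, with no aggregation, would give $w_{t+1}=w_t-\nabla f(w_t)$. For a concave risk this step lowers $f$ by at least $\frac12\|\nabla f(w_t)\|^2$, so $O(1/\epsilon^2)$ steps would suffice.

### 4.6 Extension to Two Variants

The gap rate of the report needs only the newest plane and the aggregation plane. With only these two planes, there is no finite bound for stationarity.

**Proposition 4.1** *There are absolute constants $G$ and $L$ with the following property. For every $T$, there is a $G$-Lipschitz, $L$-smooth risk on $\mathbb R^2$ for which the two-plane variant, started at $0$, has $\|\nabla f(w_t^*)\|\ge\frac34$ for all $t\le T$.*

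**Proof** Let $e=(1,0)$. For small $\rho>0$, choose $d$ with $\|d\|=\rho$ and $\langle e,d\rangle=\rho^2/4$. Using three fixed smooth bump functions with disjoint supports, build a risk equal to

- $-\langle e,w\rangle$ on $\{\|w\|\le\frac14\}$,
- $\langle e,w\rangle-1$ near $e$,
- $\langle e-3d,w-d\rangle-\frac12\langle e,d\rangle-\frac14$ near $e/2$.

Its constants $G$ and $L$ are bounded independently of $\rho$.

We have $w_2=e$, which is a null step without conflict. Then $w_3=e/2$ and $\tilde Q_2(w)=\frac12\|w\|^2-\frac12\langle e,w\rangle-\frac14$. For small $\rho$, iteration $3$ is again a null step without conflict. The planes $\tilde Q_2$ and $Q_3$ agree at $d$, and $\frac23\nabla\tilde Q_2(d)+\frac13\nabla Q_3(d)=0$. Hence $w_4=d$.

Now $f(d)=\rho^2/4>0=F_3$, so iteration $4$ is a null step. Its two candidate planes take the values $0$ and $-\rho^2/4$ at the origin, whereas (3) requires at most $-\rho^2/2$. It is therefore a NullStep2, and $\Delta_t\le\rho^2/2$ for all $t\ge4$.

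By (5), the best solution then moves by at most $\rho$ per iteration. For $1/(4\rho)$ iterations it stays in $\{\|w\|\le\frac14\}$, where $\|\nabla f(w)\|=\|w-e\|\ge\frac34$. ■

The exponential cost disappears if the gap is allowed to grow again. In the *restarted variant*, as soon as
$$\Delta_t\le F_1-F_t,$$
one discards the bundle and begins a new run from $w_t^*$. Indices are counted from the start of the current run. The test asks for half of the predicted decrease $F_1-v_t$, and it is borrowed from the serious-step test of classical bundle methods (Kiwiel, 1985). It requires no knowledge of $G$, $L$ or $\epsilon$.

**Theorem 4.6** *Under H1 and H4, if $R$ is $L$-smooth and $\epsilon\le1$, the restarted variant finds a point with $\|\nabla f\|\le\epsilon$ within $C/\epsilon^2$ iterations.*

**Proof** Suppose that the best solutions of the first $T$ iterations all have gradient norm above $\epsilon$. Split these iterations into $K$ runs of lengths $n_1,\dots,n_K$, the last of which may be unfinished.

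In a run of length $n$, the test fails at every $t<n$. For $m<t<n$, (11) therefore gives
$$(t-m)\Delta_t\le F_m-F_t+4\kappa\Delta_m\le5\kappa\Delta_m.$$
So the gap is halved every $\lceil10\kappa\rceil$ iterations. Since $\Delta_1=\frac12\|\nabla f(w_1)\|^2$, (13) gives
$$\|\nabla f(w_n^*)\|\le Ce^{-cn}\|\nabla f(w_1)\|.$$
Multiplying over the runs yields $T\le C(K+\log(1/\epsilon))$.

By the test and (13), a finished run of length $n_i$ lowers $f$ by at least $\epsilon^2/(49\kappa^4n_i)$. The total decrease is at most $2$. By Cauchy–Schwarz,
$$(K-1)^2\le T\sum_{i<K}\frac1{n_i}\le\frac{98\kappa^4T}{\epsilon^2}.$$
Hence $T\le C(1+\sqrt T/\epsilon+\log(1/\epsilon))$, which gives $T\le C/\epsilon^2$. ■

We have not optimized the dependence on $L/\lambda$. The line search variants of NRBM, and upper bounds for risks that are not semiconcave, are outside this analysis.

## References

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

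S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.*, 117:279–283, 1993.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.

M. N. Dao, J. Gwinner, D. Noll, and N. Ovcharova. Nonconvex bundle method with application to a delamination problem. arXiv:1401.6807, 2014.

T.-M.-T. Do and T. Artières. Regularized bundle methods for convex and non-convex risks. *Journal of Machine Learning Research*, 13:3539–3583, 2012a.

T.-M.-T. Do and T. Artières. Regularized bundle methods for convex and non convex risks: Additional material to the JMLR paper. LIP6–UPMC internal report, 2012b.

S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.

G. Glaeser. Étude de quelques algèbres tayloriennes. *J. Analyse Math.*, 6:1–124, 1958.

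K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization*. Lecture Notes in Mathematics 1133. Springer, 1985.

J. Liang, R. D. C. Monteiro, and H. Zhang. Proximal bundle methods for hybrid weakly convex composite optimization problems. Preprint, Optimization Online, 2023.

C. H. Teo, Q. V. Le, A. Smola, and S. V. N. Vishwanathan. A scalable modular convex solver for regularized risk minimization. In *KDD '07*, pages 727–736, 2007.

H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36:63–89, 1934.

H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264:495–515, 1983.
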